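# Broadcasting with Decode-and-Forward and Compress-and-Forward Relays: A Short Proof by Backward Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the broadcast relay channel (BRC) in which one relay uses Decode-and-Forward (DF), the other uses Compress-and-Forward (CF), and the source sends a common message and two private messages. A short proof is given of the inner bound of Behboodi and Piantanida for memoryless BRCs with finite alphabets. The source encodes the blocks in reverse order, so that each block carries an ordinary Marton code, and the messages are attached to the codewords as random labels. One lemma then covers both encoders, a second covers all decoders, and the codebook rates are given by a formula. Rate splitting, binning of the compression index and Fourier–Motzkin elimination are not needed. Under the same constraint on the compression, the proof also removes a penalty term from one of the five inequalities.

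## I. Introduction

A relay can help a destination by decoding the transmission or by describing what it hears. These two strategies, DF and CF, go back to Cover and El Gamal [1]. In broadcast networks they are combined with Marton's coding [2], which correlates the codewords meant for different users (see [3], [4]).

Behboodi and Piantanida [5] showed that one source code can serve a DF relay and a CF relay together. Their inner bound also appears in [6, Theorem 2]. The proof in [5] splits the private messages and selects the Marton codewords in two stages. It bins the compression index, decodes backward at one destination and over pairs of blocks at the other, and ends with Fourier–Motzkin elimination. The two stages are needed because the codeword of the DF relay is already fixed when the source encodes a block. They are also the origin of a penalty term in the region.

In this paper the source encodes the last block first. It is then free to choose the codeword of the DF relay together with all the others. Each block becomes an ordinary Marton code, whose codebook is named by indices of the next block. The relay decodes this name and so learns what to send next. The destinations work backward and already know the part of the name that they need. In addition, the messages are random labels on the codewords, and the source searches over cloud centers as well as satellites. This does the work of rate splitting and leaves only three rates to choose.

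The individual tools are known.

- Backward encoding comes from the distributed decode-forward scheme of Lim, Kim and Kim [7]. Backward decoding at the CF destination is used in [6].
- Messages appear as random bin indices of nested variables in the work of Yassaee, Aref and Gohari [8].
- Lemma 1 combines the likelihood encoder [9], [10] with the second-moment argument for mutual covering [11] (see also [12]). Lemma 2 is the usual packing argument [13].
- CF without binning, with the last index sent separately, is treated by Hou and Kramer [14].
- The passage from average to maximal error follows Willems [15].

The contribution here is their combination into a short proof of this bound. General achievability theorems such as [16], [17] are not invoked. The only coding theorem used without proof is Shannon's: every rate below the capacity of a discrete memoryless channel is achievable with vanishing maximal error probability.

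Section II gives the definitions and the result, and Section III contains the proofs. Section IV illustrates the encoder on a small example.

## II. Problem Definitions and Main Results

### A. Problem Definition

A BRC is a memoryless channel $P_{Y_1Z_1Y_2Z_2|XX_1X_2}$. The source sends $X$, relay $i$ sends $X_i$ and observes $Z_i$, and destination $i$ observes $Y_i$, for $i=1,2$. All alphabets, including auxiliary ones, are finite. Logarithms are in base 2, and $[N]=\{1,\dots,N\}$.

**Definition 1 (Code).** A code of length $\nu$ with message sets $\mathcal M_0,\mathcal M_1,\mathcal M_2$ consists of the following deterministic maps:

- an encoder $\mathcal M_0\times\mathcal M_1\times\mathcal M_2\to\mathcal X^\nu$;
- relay functions, which give each input of relay $i$ in terms of its past observations;
- decoders $\mathcal Y_i^\nu\to\mathcal M_0\times\mathcal M_i$, for $i=1,2$.

Its error probability is the maximum, over message triples, of the probability that some destination errs.

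**Definition 2 (Achievable rates).** A triple $(R_0,R_1,R_2)$ is achievable if, for all $\epsilon,\gamma>0$ and all large $\nu$, some code of length $\nu$ has error probability at most $\epsilon$ and $\nu^{-1}\log|\mathcal M_i|\ge R_i-\gamma$ for $i=0,1,2$.

### B. Coding Theorem for the Broadcast Relay Channel

Let $\mathscr P$ be the set of distributions

$$
P=P_{V_0}P_{X_1|V_0}P_{U_0|V_0}P_{U_1U_2X|V_0U_0X_1}P_{X_2}P_{Y_1Z_1Y_2Z_2|XX_1X_2}P_{\hat Z_2|X_2Z_2}\tag{1}
$$

that satisfy

$$
I(X_2;Y_2)\ge I(Z_2;\hat Z_2|X_2Y_2).\tag{2}
$$

For $P\in\mathscr P$, define

$$
\begin{aligned}
I_1&=\min\{I(U_0U_1;Z_1|V_0X_1),\ I(V_0U_0X_1U_1;Y_1)\},\\
J_1&=\min\{I(U_1;Z_1|V_0U_0X_1),\ I(X_1U_1;Y_1|V_0U_0)\},\\
I_2&=I(V_0U_0U_2;\hat Z_2Y_2|X_2),\\
J_2&=I(U_2;\hat Z_2Y_2|V_0U_0X_2),\\
I_M&=I(X_1U_1;U_2|V_0U_0).
\end{aligned}
$$

**Theorem 1.** For every $P\in\mathscr P$, all nonnegative triples satisfying the following inequalities are achievable:

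$$
\begin{aligned}
R_0+R_1&\le I_1,\\
R_0+R_2&\le I_2,\\
R_0+R_1+R_2&\le I_1+J_2-I_M,\\
R_0+R_1+R_2&\le J_1+I_2-I_M,\\
2R_0+R_1+R_2&\le I_1+I_2-I_M.
\end{aligned}\tag{3}
$$

**Corollary 1 (Main theorem of [5]).** The region $\mathscr R_{DF-CF}$ of [5, Theorem II.1] is achievable.

Indeed, that region is the union of the sets (3), with the second inequality tightened to

$$R_0+R_2\le I_2-I(U_2;X_1|U_0V_0),$$

over those $P\in\mathscr P$ for which $P_{U_1U_2X|V_0U_0X_1}=P_{U_1U_2|X_1U_0}P_{X|U_1U_2}$.

**Remark 1.** Zero rates and equality in (2) are allowed. No side condition such as $J_1+J_2\ge I_M$ is required.

## III. Proofs

Underlined letters are sequences of length $n$. They are drawn from, and evaluated under, $n$-fold products of the indicated distributions. A ratio with zero denominator is read as $0$. Limits are taken as $n\to\infty$.

### A. Selection and Packing

Fix a distribution $P_{WAU}$ and consider the following labeled codebook.

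- Draw independent centers $\underline w(s)\sim P_W$, for $s\in[N_0]$.
- On each center, draw independent satellites $\underline a(s,t)\sim P_{A|W}$ and $\underline u(s,r)\sim P_{U|W}$, for $t\in[N_1]$ and $r\in[N_2]$.
- Draw independent uniform labels $\ell_0(s)\in[M_0]$, $\ell_1(s,t)\in[M_1]$ and $\ell_2(s,r)\in[M_2]$.

The codebook may belong to a larger collection $\Omega$ of random variables. We only require that each label be independent of the rest of $\Omega$, and that each $\underline u(s,r)$ be independent of the rest of $\Omega$ given $\underline w(s)$.

Given $m=(m_0,m_1,m_2)$, the index $j=(s,t,r)$ has weight $L_j=\lambda_j\rho_j$, where

$$
\lambda_j=M_0M_1M_2\,\mathbf 1\{(\ell_0(s),\ell_1(s,t),\ell_2(s,r))=m\},\qquad
\rho_j=\frac{P(\underline u(s,r)\,|\,\underline w(s),\underline a(s,t))}{P(\underline u(s,r)\,|\,\underline w(s))}.
$$

We compare two ways of producing a pair $(\Omega,j)$.

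- *Likelihood selection.* Draw $\Omega$, and pick $j$ with probability proportional to $L_j$. If all weights vanish, pick $(1,1,1)$.
- *Ideal selection.* Draw $\Omega$, and pick $j$ uniformly. Overwrite the three labels of $j$ by $m$, and redraw $\underline u(s,r)$ from $P_{U|WA}$ given $\underline w(s),\underline a(s,t)$.

**Lemma 1 (Selection).** Suppose that, for some $\eta>0$,

$$
\Delta:=\frac{M_0-1}{N_0}+\frac{M_0M_1-1}{N_0N_1}+\frac{M_0M_2-1}{N_0N_2}+\frac{M_0M_1M_2\,2^{n(I(A;U|W)+\eta)}}{N_0N_1N_2}\longrightarrow0.\tag{4}
$$

Then the total variation distance between the two laws of $(\Omega,j)$ tends to zero, uniformly in $m$.

*Proof.* Let $N=N_0N_1N_2$, and let $\bar L$ be the average of the $N$ weights. Ideal selection gives $(\omega,j)$ the probability $\Pr(\omega)L_j/N$. When $\bar L>0$, likelihood selection gives it the probability $\Pr(\omega)L_j/(N\bar L)$. Hence the distance is $\frac12\mathbb E|\bar L-1|$.

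Put $\theta=2^{n(I(A;U|W)+\eta)}$ and $G_j=L_j\mathbf 1\{\rho_j\le\theta\}$, and let $\bar G\le\bar L$ be the average of the $G_j$. We have $\mathbb E\bar L=1$. Also, $\mathbb E\bar G$ is the probability that $\rho_j\le\theta$ when the three sequences are i.i.d. $P_{WAU}$. This tends to $1$ by the law of large numbers, so $\mathbb E|\bar L-\bar G|\to0$.

The ratio $\rho_j$ has conditional mean $1$ given the center and either one of its two satellites. Two distinct indices are therefore handled by conditioning on the codewords they share: the ratios contribute at most $1$ to $\mathbb E[G_jG_{\tilde\jmath}]$, and each shared label contributes its factor $M_i$. For equal indices, the truncated ratio contributes at most $\theta$. This gives the following bounds.

| $j$ and $\tilde\jmath$ share | fraction of pairs at most | $\mathbb E[G_jG_{\tilde\jmath}]$ at most |
|---|---|---|
| no codeword | $1$ | $1$ |
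| the center only | $1/N_0$ | $M_0$ |
| the center and $\underline a$ only | $1/(N_0N_1)$ | $M_0M_1$ |
| the center and $\underline u$ only | $1/(N_0N_2)$ | $M_0M_2$ |
| everything | $1/N$ | $M_0M_1M_2\theta$ |

Summing the excess over $1$ in each row gives $\mathbb E\bar G^2\le1+\Delta$. Thus $\mathbb E(\bar G-1)^2\le\Delta+2(1-\mathbb E\bar G)\to0$. ∎

**Lemma 2 (Packing).** Fix $P_{HCDY}$. A decoder sees $(\underline h,\underline y)$ and candidates $(\underline c(s),\underline d(s,t))$, for $s\in[N]$ and $t\in[N']$. Suppose that the true index $(s,t)$ satisfies:

(a) $(\underline h,\underline c(s),\underline d(s,t),\underline y)$ is i.i.d. $P_{HCDY}$;

(b) each candidate with $\tilde s\ne s$ has law $P_{CD|H}$ given $(\underline h,\underline y)$;

(c) each $\underline d(s,\tilde t)$ with $\tilde t\ne t$ has law $P_{D|HC}$ given $(\underline h,\underline c(s),\underline y)$.

Suppose also that, for some $\eta>0$,

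$$
(N-1)N'=O\big(2^{n(I(CD;Y|H)-\eta)}\big),\qquad N'-1=O\big(2^{n(I(D;Y|HC)-\eta)}\big).
$$

Accept a candidate $(\underline c,\underline d)$ if

$$
\frac{P(\underline y|\underline h,\underline c,\underline d)}{P(\underline y|\underline h)}>2^{n(I(CD;Y|H)-\eta/2)}
\quad\text{and}\quad
\frac{P(\underline y|\underline h,\underline c,\underline d)}{P(\underline y|\underline h,\underline c)}>2^{n(I(D;Y|HC)-\eta/2)}.
$$

Then, with probability tending to $1$, the true candidate is the only one accepted.

*Proof.* The true candidate passes by the law of large numbers. The first ratio has mean $1$ in case (b), and the second has mean $1$ in case (c). By Markov's inequality and the union bound, some false candidate passes with probability $O(2^{-n\eta/2})$. ∎

### B. Proof of Theorem 1

Fix $P\in\mathscr P$ and a nonzero triple satisfying (3). The zero triple is trivially achievable.

***Choice of Rates.*** We need $S,T_1,T_2\ge0$ such that, for $i=1,2$,

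$$
S+T_i\le I_i,\qquad T_i\le J_i,\tag{5}
$$

$$
R_0\le S,\qquad R_0+R_i\le S+T_i,\qquad R_0+R_1+R_2+I_M\le S+T_1+T_2.\tag{6}
$$

If $I_1\ge J_1+I_2$, take $(S,T_1,T_2)=(I_2,J_1,0)$. Then (5) is clear, and (6) follows from the second and fourth lines of (3). The case $I_2\ge J_2+I_1$ is symmetric. Otherwise take

$$
S=\max\{R_0,\ I_1-J_1,\ I_2-J_2\},\qquad T_i=I_i-S.
$$

Then $0\le T_i\le J_i$ and $S+T_i=I_i$. Moreover,

$$S+T_1+T_2=\min\{I_1+I_2-R_0,\ J_1+I_2,\ I_1+J_2\},$$

so (6) is given by (3).

Choose $\delta>0$ with $5\delta$ smaller than every positive $R_i$, and set

$$
M_i=\lceil2^{n(R_i-5\delta)}\rceil\ \ (i=0,1,2),\qquad N_0=\lceil2^{n(S-\delta)}\rceil,\qquad N_i=\lceil2^{n(T_i-\delta)}\rceil\ \ (i=1,2).
$$

A product of distinct $M_i$ is either $1$ or $O(2^{n(\sum R_i-5\delta)})$, where the sum runs over its factors. The product of all three is of the second kind. So (6) gives (4), with $I(A;U|W)=I_M$ and $\eta=\delta$. From (5),

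$$
(N_0-1)N_i\le2\cdot2^{n(I_i-\delta)},\qquad N_i-1\le2^{n(J_i-\delta)}.\tag{7}
$$

Next we choose the number $K$ of compression indices. Suppose that $I(X_2;Y_2)>0$. Erasing $\hat Z_2$ independently with a small probability makes (2) strict, and lowers the mutual informations defining $I_2$ and $J_2$ by less than $\delta/2$. From now on $P$ denotes this modified law, while $I_2$ and $J_2$ keep their original values. By (1),

$$
I(X_2\hat Z_2;Y_2)-I(Z_2;\hat Z_2|X_2)=I(X_2;Y_2)-I(Z_2;\hat Z_2|X_2Y_2)>0.
$$

We may therefore take $K=\lceil2^{n\hat R}\rceil$ with

$$
I(Z_2;\hat Z_2|X_2)<\hat R<I(X_2\hat Z_2;Y_2).\tag{8}
$$

If instead $I(X_2;Y_2)=0$, then (1) and (2) give

$$I(V_0U_0U_2;\hat Z_2|X_2Y_2)\le I(Z_2;\hat Z_2|X_2Y_2)=0.$$

So $\hat Z_2$ can be made constant without changing $I_2$ or $J_2$. In this case take $K=1$, and omit every step below that selects, sends or decodes a compression index.

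***Code Generation.*** There are blocks $b=0,\dots,B$ of length $n$, each with its own independent codebook. The indices range over $s,s'\in[N_0]$, $t,t'\in[N_1]$, $r\in[N_2]$ and $k,k'\in[K]$. Each codeword is drawn independently given its parents, as follows.

| Codeword | Law | Parents |
|---|---|---|
| $\underline v_0(s)$ | $P_{V_0}$ | none |
| $\underline x_1(s,t)$ | $P_{X_1\mid V_0}$ | $\underline v_0(s)$ |
| $\underline u_0(s,s')$ | $P_{U_0\mid V_0}$ | $\underline v_0(s)$ |
| $\underline u_1(s,t,s',t')$ | $P_{U_1\mid V_0U_0X_1}$ | $\underline v_0(s),\ \underline u_0(s,s'),\ \underline x_1(s,t)$ |
| $\underline u_2(s,s',r)$ | $P_{U_2\mid V_0U_0}$ | $\underline v_0(s),\ \underline u_0(s,s')$ |
| $\underline x_2(k)$ | $P_{X_2}$ | none |
| $\underline{\hat z}_2(k,k')$ | $P_{\hat Z_2\mid X_2}$ | $\underline x_2(k)$ |

Also draw independent uniform labels $\ell_0(s)$, $\ell_1(s,t)$ and $\ell_2(s,r)$. In block $b$, the indices in use are written

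$$(s,t,r,k)=(s_b,t_b,r_b,k_b),\qquad (s',t',k')=(s_{b+1},t_{b+1},k_{b+1}).$$

The key observation is that, for each fixed $(s',t')$, the source codewords and labels form a codebook of the kind in Lemma 1, with

$$
W=(V_0,U_0),\qquad A=(X_1,U_1),\qquad U=U_2.
$$

This holds because $U_0$ and $X_1$ are independent given $V_0$.

***Encoding Part.*** Each block $b\ge1$ carries a message triple in $[M_0]\times[M_1]\times[M_2]$. Set $(s_0,t_0)=(s_{B+1},t_{B+1})=(1,1)$ and $k_0=k_1=1$.

(i) Before transmitting, the source goes through $b=B,\dots,1$. Knowing $(s',t')$, it picks $(s,t,r)$ by likelihood selection for the messages of block $b$. In block $0$ it selects nothing and draws $\underline u_2$ directly from $P_{U_2|V_0U_0X_1U_1}$, given the other codewords in use.

(ii) In each block the source sends $\underline x$, drawn from $P_{X|V_0U_0X_1U_1U_2}$ given the codewords in use. Relay 1 sends $\underline x_1(s,t)$, using its estimate of $(s,t)$. Relay 2 sends $\underline x_2(k)$.

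(iii) After each block $b\ge1$, relay 2 picks $k'$ with probability proportional to

$$P\big(\underline{\hat z}_2(k,k')\,|\,\underline x_2(k),\underline z_2\big)\big/P\big(\underline{\hat z}_2(k,k')\,|\,\underline x_2(k)\big).$$

This is likelihood selection for $(W,A,U)=(X_2,Z_2,\hat Z_2)$, with one center, one $A$-satellite, $K$ $U$-satellites and trivial labels.

(iv) At the end, relay 2 sends $k_{B+1}$ to destination 2. Since $X_2$ is independent of $(X,X_1)$, we have $I(X_2;Y_2|XX_1)\ge I(X_2;Y_2)>0$. Hence some constant inputs of the source and relay 1 leave a channel of positive capacity from $X_2$ to $Y_2$. By Shannon's theorem, $\kappa n$ channel uses suffice for vanishing error, where the integer $\kappa$ does not depend on $n$ or $B$.

***Decoding Part.*** Relay 1 works forward through $b=0,\dots,B-1$, and the destinations work backward through $b=B,\dots,1$. Each step uses a single block and the test of Lemma 2, with the following substitutions. A dash denotes a constant.

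| Step | Node | Knows | Finds | $H$ | $C$ | $D$ | $Y$ |
|---|---|---|---|---|---|---|---|
| 1 | Relay 1 | $s,t$ | $s',t'$ | $V_0X_1$ | $U_0$ | $U_1$ | $Z_1$ |
| 2 | Destination 1 | $s',t'$ | $s,t$ | – | $V_0U_0$ | $X_1U_1$ | $Y_1$ |
| 3 | Destination 2 | $k'$ | $k$ | – | $X_2\hat Z_2$ | – | $Y_2$ |
| 4 | Destination 2 | $s',k,k'$ | $s,r$ | $X_2$ | $V_0U_0$ | $U_2$ | $\hat Z_2Y_2$ |

A node that does not accept exactly one candidate outputs the first index. Destination 1 reads its messages from $\ell_0(s)$ and $\ell_1(s,t)$. Destination 2 reads its messages from $\ell_0(s)$ and $\ell_2(s,r)$.

***Error Analysis.*** Fix $B$ and the messages. Consider the system in which relay 1 always sends the correct codeword and every decoding step is given the correct entries of the column "Knows". If this system makes no error, the actual system, run with the same randomness, behaves identically. By the union bound, it suffices to treat one block $b$ of this system.

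The pair $(s',t')$ is independent of the codebook and the random choices of block $b$, so we condition on it. The index $k$ is determined without using the CF codebook of block $b$. The rows $(\underline x_2(k),\underline{\hat z}_2(k,\cdot))$ of that codebook are i.i.d., and the decoders accept or reject all rows by the same rule. Exchanging rows $k$ and $1$, we may therefore take $k=1$, with this codebook independent of everything on the source side.

For $b\ge1$, apply Lemma 1 twice. First replace the selection at the source by the ideal one, using (4). The pair $(\underline x_2(k),\underline z_2)$ is then exactly i.i.d. $P_{X_2Z_2}$. Now replace the selection at relay 2 by the ideal one, using the left inequality in (8). The independence required by the lemma holds both times, because $\underline u_2$ and $\underline{\hat z}_2$ are parents of no codeword and have not been used before their selection. The two replacements change the probability of any event in the block by $o(1)$. Block $0$ involves only step 1 and needs no replacement.

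In the resulting experiment the labels in use equal the messages. Given the indices, the codewords in use, the input and the outputs are jointly i.i.d. $P$. This is condition (a) of Lemma 2.

Given all these sequences, the unused codewords are still generated from their parents as in the code generation table. This gives conditions (b) and (c), by the following identities, which follow from (1).

- In step 1, $P_{U_0|V_0}P_{U_1|V_0U_0X_1}=P_{U_0U_1|V_0X_1}$.
- In step 2, $P_{X_1|V_0}P_{U_1|V_0U_0X_1}=P_{X_1U_1|V_0U_0}$.
- In step 3, a false $k$ gives a fresh pair with law $P_{X_2\hat Z_2}$.
- In step 4, $X_2$ is independent of $(V_0,U_0,U_2)$.

The size conditions of Lemma 2 hold in steps 1, 2 and 4 by (7), with $\eta=\delta/2$. They hold in step 3 by the right inequality in (8). Hence the error probability, averaged over the random code, is at most some $\epsilon_n\to0$ for every message triple.

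***Maximal Error.*** Realize the random choices of the source and relay 2 by independent seeds. Fix codebooks and seeds for which the error probability, averaged over messages, is at most $\epsilon_n$. The code is now deterministic, and at least half of the message triples are *good*, meaning that their error probability is at most $2\epsilon_n$.

Each message set $[M_i]^B$ is a singleton or exponentially large. Order each large set at random and cut it into cells of $n^2$ elements, discarding the remainder. A singleton is its own cell.

For a given triple of cells, inspect the triples formed by their $l$-th elements, for $l=1,\dots,n^2$. A singleton always contributes its one element. Given the earlier triples, each is uniform on a $1-o(1)$ fraction of all message triples, so it is good with probability at least $1/3$ for large $n$. Thus none is good with probability at most $(2/3)^{n^2}$.

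There are only $2^{O(n)}$ triples of cells, so for some ordering every one of them contains a good triple. Use the cells as messages: the source sends a good triple from the given cells, and the destinations output cells. The maximal error probability is at most $2\epsilon_n$.

The length is $n(B+1+\kappa)$, and other lengths are reached by adding idle symbols. The rates tend to

$$\frac{B}{B+1+\kappa}\max\{R_i-5\delta,0\},\qquad i=0,1,2.$$

Taking $\delta$ small and then $B$ large proves the theorem. ∎

## IV. Application Example: A Noiseless BRC

Let $X$ and $X_1$ be binary, let $Z_1=X$ and $Y_1=Y_2=X_1$, and let relay 2 be absent. Take $V_0$ and $U_0$ constant, and let $U_1=X$ and $U_2=X_1$ be independent uniform bits. Then $I_1=J_1=I_2=J_2=I_M=1$, so (3) contains $(0,0,1)$.

Here the source looks for a relay codeword $\underline x_1(1,t)$ that equals a codeword $\underline u_2$ carrying the desired label. It announces $t$ to the relay in the preceding block. A forward encoder would find $t$ already fixed. Accordingly, the bound of [5] gives only $R_0+R_2\le0$ for this distribution.

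The bound of [5] does reach $(0,0,1)$ with other auxiliary variables. We make no claim that the union over all distributions is strictly enlarged.

## V. Summary and Discussions

The DF-CF inner bound of [5] was proved for memoryless BRCs with finite alphabets under the maximal error criterion, without the penalty $I(U_2;X_1|U_0V_0)$. Backward encoding turns each block into a Marton code, and random labels let the three codebook rates be written down directly. The two encoders are instances of Lemma 1, and the four decoding steps are instances of Lemma 2.

The source must know the messages of all blocks before it transmits, which Definition 1 permits. It would be interesting to see whether the same approach simplifies the region of [6] for two DF relays.
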